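# A Randomized $(1-\sqrt3\,\alpha)$-Approximation for Deadline-Constrained Offloading in Multi-Access Edge Computing with a Sufficiently Small Allocation Bound $\alpha$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the assignment of deadline-constrained tasks to access points (APs) and edge servers so as to maximize the energy saved by end devices. No task may receive more than an $\alpha$ fraction of any resource. Gao and Easwaran gave a $\frac{1-\alpha}{2+\epsilon}$-approximation for this problem, and a rounding theorem of Ahmadian and Friggstad implies the ratio $\frac{1-2\alpha}{1+\epsilon}$. We present a randomized polynomial-time Balanced Selection Algorithm ($\mathtt{BSA}$). For $\alpha\le 1/3$, its expected saving is at least $\frac{1-1.727\alpha-O(\alpha^{9/8})}{1+\epsilon}$ times the optimum. For all sufficiently small $\alpha$, this yields the ratio $1-\sqrt3\,\alpha$, which exceeds both earlier bounds. We also prove two limits for small $\alpha$. The optimum can be only $1-\frac32\alpha+O(\alpha^2)$ times the value of the natural linear relaxation. Moreover, for an absolute constant $\gamma>0$, achieving the ratio $1-(1+\gamma)\alpha$ is NP-hard.

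## I. Introduction

Multi-access Edge Computing (MEC) lets a battery-powered device hand a task to a nearby server. The task is uploaded to an AP, forwarded over a backhaul network, and processed before its deadline. Each offloaded task therefore competes for two resources: bandwidth at an AP and computation at a server.

Gao and Easwaran [1] formulated the resulting energy-saving problem as the Deadline-constrained Task offloading and Resource allocation Problem ($\mathsf{DTRP}$). Their algorithm $\mathtt{GMA}$ has approximation ratio $\frac{1-\alpha}{2+\epsilon}$, where $\alpha$ is the largest share of a resource that one task may take. They point out that $\alpha$ is small in deployed systems, and they consider a ratio above $1/2$ unlikely.

Earlier work on demand matching already passes $1/2$ when $\alpha<1/4$. Ahmadian and Friggstad [2] round the Linear Programming (LP) relaxation with no loss of value and with at most two extra tasks on each resource. Reserving room for these tasks gives the ratio $1-2\alpha$, up to discretization. To our knowledge, this is the best bound available for small $\alpha$, and we take it as our baseline.

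$\mathtt{BSA}$ avoids reserving two tasks' worth of every resource. It has three steps:

1. Solve a discretized LP and make its solution coarse.
2. Select one candidate placement per task with a Gram–Schmidt walk, which controls the load errors of APs and servers jointly.
3. Solve and round a second LP to decide which candidates to admit.

The gain arises because rejecting a task frees bandwidth and computation together. We therefore pay for the maximum of two load errors rather than their sum.

Our contributions are the following.

- For $\alpha\le1/3$, $\mathtt{BSA}$ has expected ratio at least $(1-1.727\alpha-C\alpha^{9/8})/(1+\epsilon)$, where $C$ is an absolute constant. This gives the ratio $1-\sqrt3\,\alpha$ for all $\alpha$ below an absolute constant $\alpha_0$ (Theorem 2).
- For every sufficiently small fixed $\alpha$, the ratio $1-(1+\gamma)\alpha$ is NP-hard to achieve (Theorem 1). A loss of order $\alpha$ is thus necessary, and even the numerator $1-\alpha$ in the bound of [1] is out of reach.
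- As $\alpha\to0$, no guarantee measured against the natural LP can reduce the coefficient $1.727$ below $1.5$ (Theorem 3).

The gain over $1-2\alpha$ is asymptotic. We have not optimized $C$, and the $\alpha_0$ given by our proof is far below the values of $\alpha$ used in the experiments of [1]. At those values, our guarantee is the baseline inherited from [2]. We claim no improvement for $\alpha>1/3$.

**Paper Organization.** Section II reviews earlier work. Section III gives the model and the hardness result. Section IV develops and analyzes $\mathtt{BSA}$. Section V examines the LP bound, and Section VI concludes.

## II. Literature Review

$\mathtt{GMA}$ [1] combines geometric discretization, the slot construction of Shmoys and Tardos [3], and three-dimensional matching. The last step costs a factor of two. We keep its discretization and replace its rounding. When each AP is tied to one server, a $1/6$-approximation is known [4]. If each task used only one resource, reserving an $\alpha$ fraction of each capacity and applying [3] would give the ratio $1-\alpha$.

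After discretization, $\mathsf{DTRP}$ is a coupled placement problem, for which Korupolu et al. [5] obtained the ratio $1/15$. Ahmadian and Friggstad [2] improved this to $1/7$ and stated the ratio $1-O(\alpha^{1/3})$ for small demands. The stronger bound $1-2\alpha$ follows directly from their Lemmas 7 and 9, so we credit it to them. Recent work gives bicriteria algorithms [6] and better constant ratios [7] for demand matching, where tasks have no choice of placement. Our final rounding follows the iterative relaxation of Pan and Goemans [6].

The Gram–Schmidt walk is due to Bansal, Dadush, Garg and Lovett [8]. Harshaw, Sävje, Spielman and Zhang [9] proved its sharp subgaussian bound and introduced the regularization that we use. Related rounding results for several choices per item appear in [10] and [11]. Our ratio depends on the exact subgaussian constant, so we include an adaptation of the proof in [9]. The new part of our algorithmic result is the conversion of this concentration bound into a packing guarantee (Lemmas 5 and 6).

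## III. System Model and Problem Formulation

### A. MEC Architecture

We use the model of [1]. There are sets $\mathcal I$ of tasks, $\mathcal J$ of APs and $\mathcal K$ of servers, with $|\mathcal I|=I$. Task $i$ has input size $s_i$, workload $W_i=s_i\eta_i$ cycles, deadline $d_i$, and accessible APs $\mathcal J_i$. Local execution at frequency $f_i$ meets the deadline and consumes energy $E_i^l=\varrho f_i^2W_i$.

AP $j$ owns $b_j$ bandwidth units of size $\bar b$, and server $k$ owns $c_k$ computation units of size $\bar c$. The backhaul delays $\delta_{jk}$ are arbitrary nonnegative numbers. The channel gain is $G_{ij}$, the noise power is $\sigma^2$, and the power unit is $\bar p$.

### B. Problem Formulation

To offload task $i$, we choose $j\in\mathcal J_i$, $k\in\mathcal K$, and positive integers $b\le\alpha b_j$, $c\le\alpha c_k$ and $p\le p_{\max}$ such that

$$
t^o+\delta_{jk}+\frac{W_i}{c\bar c}\le d_i,
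\qquad\text{where}\qquad
t^o=\frac{s_i}{b\bar b\log_2(1+p\bar pG_{ij}/\sigma^2)}. \tag{1}
$$

This saves energy $E_i^l-p\bar p\,t^o$. A task that is not offloaded is *rejected* and saves nothing. $\mathsf{DTRP}$ asks for the maximum total saving $OPT$, subject to the total allocation of each AP and server staying within its capacity. As in [1], we treat evaluation of the time and energy formulas as an elementary operation, and savings as numbers that can be passed to an LP solver.

Our lower bounds use *simple instances*, in which $\bar b=\bar c=p_{\max}=1$ and $\bar pG_{ij}/\sigma^2=1$. Constraint (1) then reads

$$
s_i/b+\delta_{jk}+W_i/c\le d_i. \tag{2}
$$

In such an instance we may prescribe a positive *value* for each task. By taking $\varrho$ and $\bar p$ small and choosing suitable large $f_i$, we make every possible saving of a task lie within a factor $1\pm\alpha^2$ of its value. The large $f_i$ also ensure that local execution meets the deadlines.

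### C. Hardness of Approximation

We combine two gap problems. The first is 3SAT with $n$ variables, each occurring in exactly five clauses. For some $\gamma_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\gamma_0n$ clauses [12]. The second is a bounded-degree form of a result of Dinur, Guruswami, Khot and Regev [13], proved in Appendix B.

**Lemma 1.** *For every $\nu\in(0,1/2)$ there is an integer $B$ for which the following is NP-hard. Given a hypergraph of maximum degree at most $B$, distinguish whether some vertex cover has at most a $\nu$ fraction of the vertices, or every vertex cover has at least a $1-\nu$ fraction.*

**Theorem 1.** *There are absolute constants $\gamma,\alpha_1>0$ such that, for every fixed rational $\alpha\in(0,\alpha_1]$, approximating $\mathsf{DTRP}$ within $1-(1+\gamma)\alpha$ is NP-hard. Achieving this ratio in expectation in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$.*

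*Proof.* Put $\beta=\gamma_0/75$ and $\nu=\beta/4$, and take $B$ from Lemma 1. Reduce one SAT instance to both gap problems. We obtain a formula and a hypergraph $\mathcal H$ that are both yes-instances or both no-instances. By copying the formula, assume that the number of vertices of $\mathcal H$ divides $n$. We build a simple instance in which every task has value $1$.

*Slots and levels.* Let $M=\lceil1/\alpha\rceil$ and assume $32\alpha B\le1$. Each server has a level $\ell\in\{0,1,2\}$. A *slot* is $B$ units at an AP and $4^\ell B$ units at a level-$\ell$ server. Every capacity is $M$ or $M+1$ slots. Since $1\le\alpha M<\alpha(M+1)<1+2\alpha$, the largest allowed integer allocation is exactly one slot.

The delay from an AP to a level-$\ell$ server is $2\ell$ if we declare them *linked*, and $6$ otherwise. A level-$\ell$ task has deadline $2\ell+2$, so it can use only linked pairs. It is *full* if $(s_i,W_i)=(B,4^\ell B)$, and *tiny* if $s_i=W_i=1$.

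On a level-$\ell'$ server, a full level-$\ell$ task takes time at least $1+2\ell'+4^{\ell-\ell'}$. This exceeds its deadline unless $\ell'=\ell$. When $\ell'=\ell$, the task meets its deadline exactly when it receives a whole slot on both resources.

*Sites.* A *site* is a linked AP–server pair of one of two types.

- Type 0 has an AP with $M+1$ slots and a level-0 server with $M$ slots.
- Type 1 has an AP with $M$ slots and a level-1 server with $M+1$ slots.

Call the resource with $M+1$ slots *shared*. Each type-$\ell$ site has $M$ *fillers*, which are full level-$\ell$ tasks that can access only its AP.

*Logic tasks.* For each variable, form a cycle of length ten whose vertices alternate between full level-1 tasks and type-1 sites. Mark its edges alternately positive and negative. Give each edge its own type-0 site. The AP of that site is accessible to the edge's task and is linked to the server of the edge's type-1 site.

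Assign the five occurrences of the variable to distinct edges of the corresponding sign. For each clause, add a full level-2 task and a private level-2 server. The APs of the clause's three occurrences are accessible to this task and linked to this server. We call the variable and clause tasks *logic tasks*. There are $R=15n$ sites in total.

*Tiny tasks.* For $\ell=0,1$, identify the type-$\ell$ sites with the vertices of disjoint copies of $\mathcal H$. For each hyperedge, add a tiny level-$\ell$ task that can access the APs of its vertices. This task can run only on the two resources of a single site, and one unit of each suffices. Altogether, $I\le(M+B+1)R$.

*Yes case.* Reject one filler at each site of a small vertex cover. This frees enough room for all tiny tasks. Route the tasks of each variable along the five edges whose sign is false under a satisfying assignment. Route each clause task through a true occurrence. Each shared resource receives at most one logic task, which fits in its extra slot. At most $\nu R$ tasks are rejected.

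*No case.* Fix a feasible solution, and let $U$ be the set of sites that host a tiny task. Adding one vertex per rejected tiny task turns $U$ into a vertex cover. Hence $|U|$ plus the number of rejected tiny tasks is at least $(1-\nu)R$.

Suppose that the shared resource of a site carries $g$ logic tasks, and write $y^+=\max\{y,0\}$. If the site is outside $U$, it rejects at least $(g-1)^+$ fillers. If it is in $U$, both of its resources have room for one full task fewer. It then rejects at least $\max\{1,g\}=1+(g-1)^+$ fillers.

Let $r$ be the number of rejected logic tasks plus the sum of $(g-1)^+$ over all sites. Delete logic tasks until every shared resource carries at most one. At most $r$ logic tasks are then missing. A variable with all five tasks present uses a perfect matching of its cycle, so it uses all the edges of one sign. Set the variable to make that sign false, and set the other variables arbitrarily.

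A clause is satisfied unless its own task, or a task of one of its variables, is missing. Thus $5r\ge\gamma_0n$, that is, $r\ge\beta R$. In total, at least $(1-\nu+\beta)R$ tasks are rejected.

The ratio of the no-case upper bound to the yes-case lower bound on the saving is

$$
\frac{1+\alpha^2}{1-\alpha^2}\cdot\frac{I-(1-\nu+\beta)R}{I-\nu R}
\le\frac{1+\alpha^2}{1-\alpha^2}\Big(1-\frac{1+\beta/2}{M+B+1}\Big)
=1-\Big(1+\frac\beta2\Big)\alpha+O(\alpha^2).
$$

Taking $\gamma=\beta/4$ and $\alpha_1$ small proves the first claim. No output exceeds $OPT$, so an algorithm with this expected ratio beats the no-case bound on yes-instances with constant probability. This proves the second claim. ∎

## IV. BSA Approximation Algorithm

Throughout this section, $m=1/\alpha\ge3$ and $N=\lceil m^{1/8}\rceil$. Thus $N\le m$ and $N^4\le16\sqrt m$. We may assume $m<I$, since otherwise no capacity can be exceeded and each task can be optimized separately.

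**Algorithm 1: $\mathtt{BSA}$**

1. Discretize the allocations and compute the coarse LP solution $x$ of Lemma 3.
2. Apply $\mathtt{Select}$ (Algorithm 2) to $x$, obtaining one candidate per task.
3. Solve the admission LP (8) and round it by Lemma 7.
4. Return the better of this solution and the baseline solution of Section IV-A.

### A. Resource Allocation Discretization and LP Formulation

Fix $\epsilon\in(0,1]$. Following [1], restrict bandwidth allocations at AP $j$ to the levels $\min\{\lfloor(1+\epsilon)^n\rfloor,\lfloor\alpha b_j\rfloor\}$ for $n\ge0$, and restrict computation allocations likewise.

For each tuple $e=(i,j,b,k,c)$ with $j\in\mathcal J_i$ and positive levels $b,c$, find by binary search the least power $p\le p_{\max}$ that satisfies (1). If this power exists and the resulting saving $w_e$ is positive, call $e$ an *option* of task $i$. Let $\mathcal E_i$ be the set of options of $i$, and let $\mathcal E=\bigcup_i\mathcal E_i$.

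Index APs and servers jointly by $v$. Option $e$ has the demand vector $a_e$ with entries $a_{je}=b/(\alpha b_j)$ and $a_{ke}=c/(\alpha c_k)$, and zeros elsewhere. In these units, demands are at most $1$ and every capacity is $m$. Let $A$ be the matrix with columns $a_e$, and define

$$
Z=\max\Big\{w^\top z:\ Az\le m\mathbf 1,\ \ \sum_{e\in\mathcal E_i}z_e\le1\ \ \forall i,\ \ z\ge0\Big\}. \tag{3}
$$

**Lemma 2.** $Z\ge OPT/(1+\epsilon)$.

*Proof.* Round each allocation of an optimal solution up to the next level. It grows by a factor of at most $1+\epsilon$, and the required power does not increase. The energy $p\bar p\,t^o$ is increasing in $p$ and decreasing in $b$, so no saving decreases. Setting $z_e=1/(1+\epsilon)$ for the resulting options gives a feasible solution of (3). ∎

**Proposition 1** ([2, Lemmas 7 and 9], for a partition matroid). *Consider an LP of the form (3) with capacities $m'$, in which each option has demands of at most $\kappa\le m'$ on two resources and no other demands. In polynomial time, one can choose at most one option per task so that the total weight is at least the LP optimum and every load is at most $m'+2\kappa$.*

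Taking $m'=m-2$ and $\kappa=1$ gives a feasible *baseline solution* with saving at least $(1-2\alpha)Z$. We also apply the proposition at a finer scale.

**Lemma 3.** *In polynomial time, one can find a feasible solution $x$ of (3) whose entries are multiples of $1/N$ and whose value $P=w^\top x$ is at least $(1-2\alpha/N)Z$.*

*Proof.* Replace each task by $N$ copies, with all demands and weights divided by $N$. With capacities $m-2/N$, the LP of this instance has value at least $(1-2\alpha/N)Z$. Apply Proposition 1 with $\kappa=1/N$, and let $x_e$ be the fraction of copies that choose $e$. ∎

Give each task an *idle* option with zero weight and zero demand, carrying the mass needed to make its entries sum to $1$. Then delete all options with $x_e=0$. Every remaining option has $x_e\ge1/N$, so

$$
\sum_e w_e\le NP,\qquad\qquad \sum_e a_{ve}^2\le Nm\quad\text{for all }v. \tag{4}
$$

### B. Candidate Selection

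Write $|\cdot|$ for the standard Euclidean norm. Equip $\mathbb R^{\mathcal E}$ with the inner product

$$
\langle u,u'\rangle=(Au)^\top(Au')+\tfrac2N\,u^\top u',
$$

and denote its norm by $\|\cdot\|$. Put $\tau=\sqrt{1+1/N}$. Demand vectors are nonnegative and satisfy $|a_e|^2\le2$. Hence any two coordinate vectors satisfy

$$
\|\mathbf 1_e-\mathbf 1_{e'}\|^2\le4+4/N=4\tau^2. \tag{5}
$$

For $F\subseteq\mathcal E$, let $V(F)$ be the space of vectors supported on $F$ whose entries sum to zero on every $\mathcal E_i$.

**Algorithm 2: $\mathtt{Select}$**

Set $z=x$. While $F=\{e:0<z_e<1\}$ is nonempty, repeat the following.

1. If there is no current pivot in $F$, make the first element of $F$ the pivot $e^*$.
2. Let $u$ minimize $\|u\|$ subject to $u\in V(F)$ and $u_{e^*}=1$.
3. Let $\Delta^+,\Delta^->0$ be maximal such that $z+\Delta^+u$ and $z-\Delta^-u$ lie in $[0,1]^{\mathcal E}$.
4. Move to $z+\Delta^+u$ with probability $\Delta^-/(\Delta^++\Delta^-)$, and to $z-\Delta^-u$ otherwise.

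Return the final vector $X$.

The entries of each task always sum to $1$. The pivot's task therefore has another fractional option, so $u$ exists. Each step has mean zero and removes an element from $F$ permanently. Thus $X$ selects one option per task, and $\mathbb EX=x$. Let $D=A(X-x)$ be the vector of load errors.

**Lemma 4.** *For all vectors $\lambda$ and $\lambda'$ of the appropriate dimensions,*

$$
\mathbb E\exp(\lambda^\top D)\le\exp(\tau^2|\lambda|^2/2),\qquad
\mathbb E\exp\big(\lambda'^\top(X-x)\big)\le\exp(N|\lambda'|^2/2). \tag{6}
$$

*Proof.* We show that every $\theta\in\mathbb R^{\mathcal E}$ satisfies

$$
\mathbb E\exp\langle\theta,X-x\rangle\le\exp(\tau^2\|\theta\|^2/2). \tag{7}
$$

This implies (6), because $\tau^2\le2$ and the functionals $u\mapsto\lambda^\top Au$ and $u\mapsto\lambda'^\top u$ have norms at most $|\lambda|$ and $\sqrt{N/2}\,|\lambda'|$.

A *phase* is a maximal run of steps with the same pivot. Number the steps of a phase $t=1,\dots,n$. Let $F_t$ and $u_t$ be the fractional set and the direction at step $t$. Let $q_t$ be the pivot's value after that step, with initial value $q_0$. Define

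$$
R_0=0,\qquad R_t=\langle\theta,u_t\rangle,\qquad T_t=\sum_{l=1}^t|R_l-R_{l-1}|.
$$

Both $R_t$ and $T_t$ are determined before the random choice at step $t$.

*A bound on every sample path.* Let $\Pi_0$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto $V(F_1)$. For $t\ge1$, let $\Pi_t$ project onto $V(F_t\setminus\{e^*\})$. These spaces are nested, so the maps $\Pi_{t-1}-\Pi_t$ are projections onto mutually orthogonal subspaces.

Choose an option $e'\ne e^*$ of the pivot's task that lies in $F_n$, and put $r=\mathbf 1_{e^*}-\mathbf 1_{e'}$. Since $e'\in F_t$ for all $t\le n$, we have $u_t=(\Pi_0-\Pi_t)r$. Therefore

$$
R_t-R_{t-1}=\big\langle(\Pi_{t-1}-\Pi_t)\theta,\ (\Pi_{t-1}-\Pi_t)r\big\rangle.
$$

The Cauchy–Schwarz inequality and (5) give

$$
T_n^2\le4\tau^2\big(\|\Pi_0\theta\|^2-\|\Pi_n\theta\|^2\big).
$$

The initial space of the next phase is contained in the range of $\Pi_n$. Hence the sum of $T_n^2$ over all phases is at most $4\tau^2\|\theta\|^2$.

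*A supermartingale.* Let

$$
g(q,R)=q\exp((1-q)R)+(1-q)\exp(-qR).
$$

The derivative $\partial_R\ln g$ vanishes at $R=0$. The second derivative is the variance of a Bernoulli variable, so it lies in $[0,1/4]$. Thus $|\partial_R\ln g|\le|R|/4$. Since $|R_{t-1}|\le T_{t-1}$, integration gives

$$
\ln g(q,R_t)-\ln g(q,R_{t-1})\le(T_t^2-T_{t-1}^2)/8.
$$

Also, $\exp(\Delta R)\,g(q+\Delta,R)$ is affine in $\Delta$, and $q_t-q_{t-1}$ has conditional mean zero. These facts show that

$$
Y_t=\exp\Big(\sum_{l=1}^t(q_l-q_{l-1})R_l-\frac{T_t^2}{8}\Big)\,g(q_t,R_t)
$$

is a supermartingale with $Y_0=1$. The phase has bounded length, so $\mathbb EY_n\le1$ conditional on the history before it. At its end, $q_n\in\{0,1\}$ and $g(q_n,R_n)=1$.

Multiplying over the phases gives $\mathbb E\exp\big(\langle\theta,X-x\rangle-\frac18\sum T_n^2\big)\le1$. The sample-path bound now yields (7). ∎

The final rounding will need one unit of spare capacity on each resource. Resource $v$ may therefore have to shed a load of $(1+D_v)^+$. The next lemma bounds the larger of these amounts at the two ends of an option.

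**Lemma 5.** *For every AP $j$ and server $k$, $\ \mathbb E\max\{0,1+D_j,1+D_k\}\le1.727\,\tau$.*

*Proof.* Let $S=(D_j+D_k)/(2\tau)$ and $S'=(D_j-D_k)/(2\tau)$. Both have mean zero. By (6), their moment generating functions at $t$ are at most $\exp(t^2/4)$. In particular, $\mathbb ES'^2\le1/2$.

Put $Q=(-1-S)^+$. Since $\tau\ge1$,

$$
\tfrac1\tau\max\{0,1+D_j,1+D_k\}\le\max\{0,1+S+|S'|\}=1+S+\max\{|S'|,Q\}.
$$

Every real $y$ satisfies $(y^+)^2\le\frac49\exp(3y-2)$. Hence

$$
\mathbb EQ^2\le\tfrac49\exp(-5)\,\mathbb E\exp(-3S)\le\tfrac49\exp(-11/4)<0.0285.
$$

It follows that $\mathbb E\max\{|S'|,Q\}\le(\mathbb ES'^2+\mathbb EQ^2)^{1/2}<\sqrt{0.5285}<0.727$. ∎

### C. Task Admission and Rounding

Given the candidates $X$, the *admission LP* is

$$
\Phi(X)=\max\{w^\top y:\ 0\le y\le X,\ Ay\le(m-1)\mathbf 1\}. \tag{8}
$$

Lemma 5 suggests scaling each candidate down by about $1.727/m$ on average. That argument is not sufficient, since conditioning on the selection of an option can change the distribution of its load errors. We handle this dependence in the dual of (8), with an estimate that holds uniformly over the dual prices.

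**Lemma 6.** *There is an absolute constant $C_1$ such that $\mathbb E\Phi(X)\ge P-(1.727+C_1/N)P/m$.*

*Proof.* By LP duality,

$$
\Phi(X)=\min_{\mu\ge0}\Big\{(m-1)\sum_v\mu_v+\sum_eX_e(w_e-\mu^\top a_e)^+\Big\}.
$$

Define the deterministic bounds $\bar\mu_v=\frac1{m-1}\sum_{e:\,a_{ve}>0}w_e$. Every minimizer satisfies $\mu\le\bar\mu$. Indeed, if $\mu_v>\bar\mu_v$, then setting $\mu_v=0$ lowers the first term by more than it can raise the second. By (4) and $m\ge3$,

$$
\sum_v\bar\mu_v\le\frac{2NP}{m-1}\le\frac{3NP}{m}. \tag{9}
$$

Let $L=Ax\le m\mathbf 1$ and $\psi_e(\mu)=(\mu^\top a_e-w_e)^+$. Since $(w_e-\mu^\top a_e)^+=w_e-\mu^\top a_e+\psi_e(\mu)$, a minimizer $\mu$ satisfies

$$
w^\top X-\Phi(X)=\sum_v\mu_v(L_v+D_v+1-m)-\sum_eX_e\psi_e(\mu). \tag{10}
$$

*Replacing $X$ by $x$.* Define

$$
\Xi=\max_{0\le\mu'\le\bar\mu}\ \sum_e(x_e-X_e)\psi_e(\mu').
$$

Because $\psi_e\ge0$ and $N\le m$,

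$$
\sum_eX_e\psi_e(\mu)\ \ge\ \frac Nm\sum_eX_e\psi_e(\mu)\ \ge\ \frac Nm\sum_ex_e\psi_e(\mu)-\frac Nm\,\Xi. \tag{11}
$$

Let $h_v=\min\{N,(1+D_v)^+\}$. Put $h_e=\max\{h_j,h_k\}$ for an option that uses $j$ and $k$, and $h_e=0$ for an idle option. Then

$$
N\psi_e(\mu)\ge h_e(\mu^\top a_e-w_e)\ge\sum_vh_v\mu_va_{ve}-h_ew_e. \tag{12}
$$

Substitute (11) and (12) into (10). The coefficient of $\mu_v$ becomes

$$
L_v+D_v+1-m-\frac{h_vL_v}{m}
=(1+D_v-h_v)-(m-L_v)\Big(1-\frac{h_v}m\Big)
\le(1+D_v-N)^+.
$$

Consequently,

$$
w^\top X-\Phi(X)\le\frac1m\sum_ex_ew_eh_e+\sum_v\bar\mu_v(1+D_v-N)^++\frac Nm\,\Xi. \tag{13}
$$

*Taking expectations.* The weights $x_ew_e$ are deterministic. By Lemma 5, the first term of (13) has expectation at most $1.727\,\tau P/m$.

For the second term, the inequality $y^+\le\exp(y-1)$ and (6) give $\mathbb E(1+D_v-N)^+\le\exp(1-N)$. By (9), this term has expectation at most $3N\exp(1-N)\,P/m$.

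For the third term, let $(\xi_e)$ be independent standard Gaussians. We use the two comparison results of Appendix A. Proposition 2 applies to $x-X$ by (6). Proposition 3 applies because $|\psi_e(\mu)-\psi_e(\mu')|\le|(\mu-\mu')^\top a_e|$. Together they give

$$
\begin{aligned}
\mathbb E\,\Xi
&\le C_0\sqrt N\ \mathbb E\max_{0\le\mu'\le\bar\mu}\sum_e\xi_e\psi_e(\mu')
\ \le\ C_0\sqrt N\ \mathbb E\max_{0\le\mu'\le\bar\mu}\sum_v\mu'_v\sum_ea_{ve}\xi_e\\
&\le C_0\sqrt N\sum_v\bar\mu_v\Big(\sum_ea_{ve}^2\Big)^{1/2}
\ \le\ \frac{3C_0N^2P}{\sqrt m},
\end{aligned}
$$

where the last step uses (4) and (9). Since $\mathbb E\,w^\top X=P$, we obtain

$$
P-\mathbb E\Phi(X)\le\frac Pm\Big(1.727\,\tau+3N\exp(1-N)+\frac{3C_0N^3}{\sqrt m}\Big).
$$

As $\tau\le1+1/N$ and $N^4\le16\sqrt m$, the bracket is at most $1.727+C_1/N$. ∎

It remains to round (8). Pan and Goemans [6] prove the next statement when each option has equal demands on its two resources. With unequal demands, even cycles can survive the relaxation. We round these cycles using the fractional matching observation from the proof of their Lemma 2.3.

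**Lemma 7.** *In polynomial time, one can find a 0–1 vector $\hat y\le X$ with $A\hat y\le m\mathbf 1$ and $w^\top\hat y\ge\Phi(X)$.*

*Proof.* Start with an optimal solution $y$ of (8) that is zero on idle options. Let $F$ denote the current set of fractional options, and $F(v)$ those that use resource $v$. Maintain a set $\mathcal A$ of active resources, initially all of them. Repeat the following two steps.

1. Remove from $\mathcal A$ every $v$ with $\sum_{e\in F(v)}(1-y_e)\le1$.
2. If $|F|\le|\mathcal A|$, stop. Otherwise, choose a nonzero $u$ supported on $F$, with $(Au)_v=0$ for all $v\in\mathcal A$ and $w^\top u\ge0$. Move $y$ along $u$ until another coordinate becomes integral.

The objective never decreases, and active resources keep loads of at most $m-1$. After a resource is removed, any rounding of the remaining fractional options raises its load by at most $1$.

When the process stops, $|F(v)|\ge2$ for every active $v$. Hence

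$$
2|\mathcal A|\le\sum_{v\in\mathcal A}|F(v)|\le2|F|\le2|\mathcal A|.
$$

So $F$ is the edge set of a 2-regular bipartite multigraph on $\mathcal A$, possibly empty. The two options $e,e'$ at an active resource satisfy $(1-y_e)+(1-y_{e'})>1$, that is, $y_e+y_{e'}<1$. Thus $y$ restricted to $F$ is a fractional matching.

The bipartite matching polytope is integral, so a maximum-weight matching in $F$ has weight at least $\sum_{e\in F}w_ey_e$. Round its options to $1$ and the rest of $F$ to $0$. The load of each active resource grows by at most $1$. ∎

We can now prove the guarantee of $\mathtt{BSA}$.

**Theorem 2.** *There is an absolute constant $C$ such that, for $0<\alpha\le1/3$ and $0<\epsilon\le1$, $\mathtt{BSA}$ always returns a feasible solution of $\mathsf{DTRP}$, and its saving satisfies*

$$
\mathbb E[OBJ_{\mathtt{BSA}}]\ \ge\ \frac{\max\{1-2\alpha,\ \ 1-1.727\alpha-C\alpha^{9/8}\}}{1+\epsilon}\ OPT.
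$$

*In particular, there is an absolute constant $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $\epsilon=\alpha^2$, the expected saving is at least $(1-\sqrt3\,\alpha)\,OPT$.*

*Proof.* The vector $\hat y$ selects at most one option per task. Every non-idle option satisfies the access, deadline, power and allocation constraints. The inequality $A\hat y\le m\mathbf 1$ is the capacity constraint. Hence the solution is feasible.

Lemmas 3, 6 and 7, together with $P\le Z$, give

$$
\mathbb E\,w^\top\hat y\ge\Big(1-1.727\alpha-\frac{(C_1+2)\alpha}{N}\Big)Z\ge(1-1.727\alpha-C\alpha^{9/8})Z,
$$

where $C=C_1+2$. The baseline solution saves at least $(1-2\alpha)Z$. Lemma 2 now gives the first claim. The second follows because $1.727<\sqrt3$. ∎

**$\mathtt{BSA}$ Time Complexity Analysis.** The number of options is polynomial in the input size and $1/\epsilon$. Lemma 3 enlarges the instance by the factor $N<I$. Both $\mathtt{Select}$ and the rounding of Lemma 7 take at most $|\mathcal E|$ steps, each of which solves a linear system. The system depends only on the input, the current index sets and the pivot. Each step thus applies an affine map with coefficients of polynomial size, so bit lengths stay polynomial. The remaining work is one LP and one bipartite matching. The total time is polynomial in the input size and $1/\epsilon$.

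**Discussion.** Only Lemma 2 uses the energy model. The rest of the analysis applies to any explicit list of options with nonnegative weights, provided that each option uses one resource from each of two disjoint families and at most an $\alpha$ fraction of each. The guarantee therefore also holds for coupled placement with small demands, without the factor $1+\epsilon$.

## V. Worst-Case Evaluation of the LP Bound

The proof of Theorem 2 compares the output with $Z$. The following instances show how much room such a comparison leaves.

**Theorem 3.** *For every rational $\alpha\in(0,1/6]$, there is a $\mathsf{DTRP}$ instance with two APs and two servers for which $OPT\le\big(1-\frac32\alpha+O(\alpha^2)\big)Z$, for every $\epsilon\in(0,1]$.*

*Proof.* Let $M=\lceil1/\alpha\rceil$ and $B=\lfloor1/(6\alpha)\rfloor$. We build a simple instance. Both APs and server 1 have capacity $(M+1)B-1$, and server 2 has capacity $3(M+1)B-1$. The largest allowed allocations are then $B$ and $3B$, respectively, and both are discretization levels.

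Set $\delta_{11}=1$, $\delta_{12}=2$, $\delta_{21}=0$ and $\delta_{22}=3$. Every task has $s_i=B$. The other data are listed below.

| Kind | Number | Value | $W_i$ | $d_i$ | $\mathcal J_i$ | Feasible pairs $(j,k)$ |
|---|---|---|---|---|---|---|
| 1 | $M+1$ | 1 | $B$ | 3 | $\{1\}$ | $(1,1)$ |
| 2 | $M+1$ | 1 | $6B$ | 6 | $\{2\}$ | $(2,2)$ |
| 3 | 1 | 2 | $3B$ | 4 | $\{1,2\}$ | $(1,2),\ (2,1)$ |

The last column follows by substituting the largest allocations into (2). Each listed pair meets the deadline with equality, so both largest allocations are required. Every resource therefore holds at most $M$ tasks.

Without the kind-3 task, the total value is at most $2M$. With it, at most $M-1$ tasks of each other kind fit, and the value is again at most $2M$.

In the LP, give mass $1/2$ to each option of the kind-3 task, and total mass $M+\frac12-\frac1B$ to each other kind. This is feasible and has value $2M+3-2/B$. Hence

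$$
\frac{OPT}{Z}\le\frac{1+\alpha^2}{1-\alpha^2}\cdot\frac{2M}{2M+3-2/B}=1-\frac32\alpha+O(\alpha^2).\qquad\blacksquare
$$

## VI. Conclusion

For sufficiently small $\alpha$, $\mathsf{DTRP}$ has a randomized $(1-\sqrt3\,\alpha)$-approximation. This improves both the ratio of $\mathtt{GMA}$ and the ratio $1-2\alpha$ implied by iterative relaxation. Unless $\mathrm{NP}=\mathrm{RP}$, the best achievable ratio is $1-\Theta(\alpha)$, with a loss strictly larger than $\alpha$.

Two questions remain open. The worst-case loss coefficient of the natural LP lies between $1.5$ and $1.727$, and its exact value is unknown. It would also be useful to beat $1-2\alpha$ at moderate values such as $\alpha=1/6$.

## Appendix A: Gaussian Comparison Inequalities

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$.

**Proposition 2** (Talagrand's comparison inequality; see [14, Section 8.6]). *There is an absolute constant $C_0$ with the following property. If a random vector $Y\in\mathbb R^n$ satisfies $\mathbb E\exp(\lambda^\top Y)\le\exp(\kappa^2|\lambda|^2/2)$ for all $\lambda$, then every compact $\mathcal T\subset\mathbb R^n$ satisfies*

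$$
\mathbb E\max_{t\in\mathcal T}t^\top Y\le C_0\,\kappa\ \mathbb E\max_{t\in\mathcal T}t^\top\xi.
$$

**Proposition 3** (Sudakov–Fernique inequality; see [14, Section 7.2]). *Let $\psi$ and $\chi$ be continuous maps from a compact set to $\mathbb R^n$. If $|\psi(\mu)-\psi(\mu')|\le|\chi(\mu)-\chi(\mu')|$ for all $\mu,\mu'$, then $\mathbb E\max_\mu\psi(\mu)^\top\xi\le\mathbb E\max_\mu\chi(\mu)^\top\xi$.*

## Appendix B: Proof of Lemma 1

We use a long-code construction in the style of [13]. It is short because our hyperedges may have any constant size.

A Label Cover instance has a bipartite graph with left vertices $u$ and right vertices $v$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge. An edge is satisfied if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\zeta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a $\zeta$ fraction of the edges can be satisfied. This holds for biregular graphs whose degrees and alphabet sizes depend only on $\zeta$ [12], [15].

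Put $q=\lceil1/\nu\rceil$ and $r=q\ln(2/\nu)$, and choose $\zeta<\nu/(2r^2)$. The hypergraph has a vertex $(u,f)$ for every left vertex $u$ and every $f\in[q]^\Sigma$. For a set $Y$ of these vertices, define

$$
\Lambda_u(Y)=\{l\in\Sigma:\ f(l)\ne1\text{ for all }(u,f)\in Y\}.
$$

For each pair of edges $uv$ and $u'v$, possibly equal, make a nonempty set $Y\subseteq\{u,u'\}\times[q]^\Sigma$ a hyperedge whenever

$$
\pi_{uv}(\Lambda_u(Y))\cap\pi_{u'v}(\Lambda_{u'}(Y))=\emptyset.
$$

The maximum degree is bounded by a constant $B$ that depends only on $\nu$.

Suppose that a satisfying labeling gives $u$ the label $l_u$. The set $\{(u,f):f(l_u)=1\}$ has density $1/q\le\nu$. If $Y$ avoids this set, then $l_u\in\Lambda_u(Y)$ and $l_{u'}\in\Lambda_{u'}(Y)$. These labels have the same image at $v$, so $Y$ is not a hyperedge. The set is therefore a vertex cover.

Conversely, suppose that the complement $Y$ of a vertex cover has density greater than $\nu$. Call $u$ *good* if $Y$ contains at least a $\nu/2$ fraction of the vertices $(u,f)$. At least a $\nu/2$ fraction of the left vertices are good. A good $u$ satisfies $\nu/2\le(1-1/q)^{|\Lambda_u(Y)|}$, and hence $|\Lambda_u(Y)|\le r$.

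Since $Y$ contains no hyperedge, the projected lists of any two good neighbors of $v$ intersect. Taking the two neighbors equal shows that these lists are nonempty. Label each good $u$ uniformly from its list. Independently, label each $v$ that has a good neighbor uniformly from the projected list of one such neighbor. Every edge at a good vertex is satisfied with probability at least $1/r^2$. Some labeling therefore satisfies at least a $\nu/(2r^2)>\zeta$ fraction of the edges. ∎
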